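# PILOT–FREE PRIORS, LAPLACE ESTIMATORS, AND THE $n^{4/9}$ BARRIER

Claude

*Autonomous unpublished manuscript*

We determine how much the choice of prior can speed up the Laplace estimator of Jun, Pinkse, and Wan (2009) in cube–root problems with a bounded criterion and a smooth population objective. We call a prior *pilot–free* if it is unchanged when a linear function is added to the objective, and we measure accuracy by mean absolute error averaged over such tilts. Unless the population objective solves an explicit fourth–order differential equation, no nonnegative pilot–free prior, however it depends on the data, gives a rate better than $n^{4/9}$ at both of two diverging input parameters $\alpha_n$ and $c\alpha_n$, $c\neq1$. This is the rate of Jeffreys' prior. More generally, Jeffreys' prior is rate–optimal in this sense whenever its own rate is not arbitrarily close to $\sqrt n$. For a scalar parameter its rate is $n^{4/9}$, $n^{6/13}$, or arbitrarily close to $\sqrt n$, and all three cases occur. The second input parameter cannot be dropped: we construct feasible pilot–free priors that are tied to $\alpha_n$ and give rates arbitrarily close to $\sqrt n$.

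## 1. MOTIVATION

We establish a lower bound on the error of Laplace estimators in Kim and Pollard (1990)–type problems. The bound allows for priors that are rough and data–dependent, and it is attained by the prior of Jeffreys (1946).

Jun, Pinkse, and Wan (2009, JPW; see also 2015) apply the procedure of Chernozhukov and Hong (2003) to objective functions like that of the maximum score estimator (Manski, 1975). They multiply the objective by an input parameter $\alpha_n^2$, exponentiate, and report the mean of the resulting 'posterior.' The prior then affects the convergence rate. A flat prior gives $n^{2/5}$, and Jeffreys' prior, or an estimate of it, gives $n^{4/9}$. For higher–order bias reduction JPW propose priors centered at a preliminary, or *pilot*, estimate of the parameter. This leaves open whether $n^{4/9}$ is a limitation of one particular prior or of all priors of its kind.

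Jeffreys' prior has two convenient features. First, it does not use the location of the maximum. Adding a linear function to the objective moves the maximum but leaves the Hessian, and hence the prior, as it was. We take this invariance as the definition of a pilot–free prior. Second, the prior need not be changed when $\alpha_n$ is multiplied by a constant. This matters because JPW's inference procedure is meant to leave the user free to vary $\alpha_n$.

Our main result is that no nonnegative prior with these two features improves on Jeffreys' rate, unless that rate is already arbitrarily close to $\sqrt n$. We need only a weak form of the second feature, namely that the prior works at two input parameters whose ratio is fixed. Otherwise the prior can be any measure, built in any way from the sample and the true distribution. The result holds at each objective function separately, not only in a worst case.

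The rate is determined by a sequence of functions $\kappa_1,\kappa_2,\dots$ computed from the Hessian. If $\kappa_m$ is the first one that is not constant, the rate is $n^{(2m+2)/(4m+5)}$. Typically $m=1$. For a scalar parameter only $m=1$, $2$, and $\infty$ are possible. We also show that the barrier can be passed without a pilot if one gives up the second feature. For instance, multiplying Jeffreys' prior by $1-\kappa_1/\alpha_n^2$ yields the rate $n^{6/13}$.

The existing lower bounds for these problems are of a different type. Horowitz (1993) and Merkl and Mohammadi (2007) bound the accuracy of all estimators over classes of limited smoothness. Such arguments cannot produce our barrier, because under our assumptions other estimators come arbitrarily close to $\sqrt n$; see Horowitz (1992) for the maximum score case. Under further conditions on that model, Liu, Liu, Sasaki, and Wan (2026) obtain $\sqrt n$ with a surrogate objective. We instead use a relation that must hold between two posteriors with a common prior.

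Choosing a prior to cancel a leading bias term is a familiar idea in regular models (Hartigan, 1965; Firth, 1993; Ghosh and Liu, 2011; Yano, 2026). That work concerns smooth priors and the first correction term. Our observation that other fixed smooth priors are limited to $n^{2/5}$ is its counterpart here.

The $\kappa_j$'s are also known objects. They are the coefficients in the expansion of the normalizing constant of a saddlepoint approximation. The three scalar objectives with $m=\infty$ correspond to the normal, gamma, and inverse Gaussian families, for which the renormalized approximation is exact (Daniels, 1980; Blæsild and Jensen, 1985). That classification is theirs, and we rederive the part we need. Our order–by–order correction of the prior resembles Donaldson's (2001) construction of approximately balanced metrics. To our knowledge the lower bound for arbitrary priors, theorem 2, has no counterpart in these literatures.

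Our bounds have limits. They concern posterior means under nonnegative priors, so they do not cover signed priors, other posterior statistics, or linear combinations of Laplace estimators. They apply to the error averaged over tilts and do not rule out faster convergence at an individual parameter value, such as a center of symmetry.

Section 2 defines the estimators and explains the argument. Section 3 contains the bounds, and section 4 treats the scalar case.

## 2. ESTIMATION METHOD

**2.1. Set Up.** Let $\Theta\subset\Re^d$ be compact, let $\xi_1,\xi_2,\dots$ be i.i.d., and let $g_i=g(\xi_i,\cdot)$. Write
$$L_n=n^{-1}\sum_{i=1}^n g_i,\qquad Q=\mathbb Eg_i,\qquad S_n=L_n-Q,\qquad V=-Q''.$$
Fix concentric closed balls $B\subset\operatorname{int}B^+$ in the interior of $\Theta$.

We embed the problem in the family of objective functions $L_n(\vartheta)+h^\top\vartheta$. All of them have the same noise $S_n$ and the same Hessian. Under assumption A below, the *tilt* $h=h(\theta)=-Q'(\theta)$ makes $\theta\in B$ the true parameter value. The Laplace estimator in that problem is
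$$\hat\theta(\theta)=\frac{\int\vartheta\exp\{\alpha^2(L_n(\vartheta)+h(\theta)^\top\vartheta)\}\,\Pi(d\vartheta)}{\int\exp\{\alpha^2(L_n(\vartheta)+h(\theta)^\top\vartheta)\}\,\Pi(d\vartheta)}.\tag{1}$$
Here $\alpha>0$, and the *prior* $\Pi$ is a finite, nonzero, nonnegative measure on $\Theta$.

A prior or an input parameter is *pilot–free* if it is the same for all tilts. It may depend on $n$, on the distribution of $\xi_i$, and measurably on the sample. Any prior constructed from $Q''$, its derivatives, or the usual estimates of them is pilot–free. This includes the estimated Jeffreys prior in JPW's theorem 7. The prior in their equation (15) is centered at the true value and is not pilot–free in general.

We measure accuracy by
$$R_n(\Pi,\alpha)=\int_B\mathbb E\|\hat\theta(\theta)-\theta\|\,d\theta.\tag{2}$$
A lower bound on the order of $R_n$ also bounds the order of the root mean square error, averaged or maximized over $B$.

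Our running example is the maximum score problem with only an intercept. A respondent with valuation $\theta_0+u_i$ is offered a price $a_i$, uniform on $\Theta=[0,1]$ and independent of $u_i$. We observe $y_i=I(a_i\le\theta_0+u_i)$ and take $g_i(\vartheta)=(2y_i-1)I(a_i\le\vartheta)$. Then $V$ is twice the density of the valuation, and the tilt $h$ selects its $(1+h)/2$ quantile. A pilot–free prior is one that is used for all quantiles.

**2.2. Intuition for our results.** Let $\beta=\alpha^2$ (this is not JPW's $\beta_n$) and
$$D(\vartheta,\theta)=Q(\theta)+Q'(\theta)^\top(\vartheta-\theta)-Q(\vartheta).\tag{3}$$
Up to a term free of $\vartheta$, the tilted objective is $S_n(\vartheta)-D(\vartheta,\theta)$. Define
$$A(\theta)=\frac1\beta\log\int e^{\beta\{S_n(\vartheta)-D(\vartheta,\theta)\}}\Pi(d\vartheta),\qquad\text{so that}\qquad A'(\theta)=V(\theta)\{\hat\theta(\theta)-\theta\}.\tag{4}$$
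The estimator is thus accurate exactly when $A$ is nearly flat.

Suppose that $\Pi$ has density $\phi\sqrt{\det V}$, with $\phi$ close to one. A formal expansion gives
$$A\approx\text{constant}+\bar S_n+\beta^{-1}\log\phi+\beta^{-2}\kappa_1,$$
where $\bar S_n$ is $S_n$ averaged over a window of width $1/\alpha$. For a single $\beta$, a suitable $\phi$ cancels the other terms. Now let $A_1$ and $A_2$ use the same prior at $\beta$ and at $\lambda\beta$. Eliminating $\phi$ gives
$$A_1-\lambda A_2\approx\text{constant}+(1-\lambda)\bar S_n-(\lambda^{-1}-1)\beta^{-2}\kappa_1.\tag{5}$$
The last two terms have slopes of order $\sqrt{\alpha/n}$ and $\alpha^{-4}$. They vary on different scales and so cannot cancel each other. The larger of them is at least of order $n^{-4/9}$.

This calculation is only heuristic, since an arbitrary prior admits no expansion. Lemma B.2 proves a version of (5) for every nonnegative measure, by writing the wider posterior in terms of a mixture of the narrower ones.

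## 3. CONVERGENCE RESULTS

**3.1. Assumptions.** Assumptions A and B are maintained throughout. 'Smooth' means infinitely differentiable.

**Assumption A.** *$Q$ is continuous on $\Theta$ and smooth on a neighborhood of $B^+$. For all $\theta\in B^+$, $V(\theta)$ is positive definite and $D(\vartheta,\theta)>0$ for all $\vartheta\in\Theta\setminus\{\theta\}$.*

If JPW's assumptions A, B, and D hold and $Q$ is smooth near its maximizer, then assumption A holds for all small enough balls around that point. We do not require $Q$ to be concave on $\Theta$.

**Assumption B.** *(i) $g$ is bounded and jointly measurable, and $\{g(\cdot,\vartheta):\vartheta\in\Theta\}$ is a VC–subgraph class. (ii) For some $C<\infty$, all $\theta\in B$, and all $r>0$, $\mathbb E\sup_{\|\vartheta-\theta\|\le r}\{g_i(\vartheta)-g_i(\theta)\}^2\le Cr$. (iii) For some unit vector $e$, some $c>0$, all $\theta\in B$, and all small $r>0$, $\operatorname{Var}\{g_i(\theta+re)-g_i(\theta)\}\ge cr$.*

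We also assume the usual measurability conditions for suprema of empirical processes. Part (ii) is the envelope condition of Kim and Pollard (1990), imposed at each point of $B$. For the maximum score objective with regressors $(a_i,z_i)$ it follows from $\mathbb E[\|z_i\|\sup_af(a|z_i)]<\infty$, the condition in JPW's theorem 2. Part (iii) says that the noise is of the cube–root type in at least one direction. The running example satisfies both assumptions if the valuation has a smooth positive density.

Let $\mu$ be Jeffreys' prior on $B^+$, that is, the measure with density $\sqrt{\det V}$ there. By lemma A.2 there is an asymptotic expansion
$$K_\beta(\theta)=\Big(\frac\beta{2\pi}\Big)^{d/2}\int e^{-\beta D(\vartheta,\theta)}\mu(d\vartheta)\sim1+\sum_{j\ge1}\kappa_j(\theta)\beta^{-j},\qquad\theta\in B.\tag{6}$$
With $V^{ij}$ the elements of $V^{-1}$, subscripts for partial derivatives, and summation over repeated indices,
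$$\kappa_1=-\tfrac18Q_{ijkl}V^{ij}V^{kl}-\tfrac16Q_{ijk}Q_{pqr}V^{ip}V^{jq}V^{kr}.\tag{7}$$
Define
$$m=\min\{j\ge1:\kappa_j\text{ is not constant on }B\},\qquad\varrho_k=\frac{2k+2}{4k+5},$$
with $m=\infty$ if all $\kappa_j$'s are constant. So $\varrho_0=2/5$, $\varrho_1=4/9$, and $\varrho_2=6/13$.

We have $m=1$ unless $Q$ solves the fourth–order equation $\kappa_1=\text{constant}$ on $B$. Solutions are exceptional, since an arbitrarily small change in the fifth derivatives of $Q$ at a point can alter $\kappa_1'$ there.

**3.2. Fixed Priors.** Call a prior *regular* if it is nonrandom, does not depend on $n$, has a bounded density on $\Theta$, and equals $\phi\mu$ on $B^+$ for a smooth positive function $\phi$.

**Theorem 1.** *Let $\Pi$ be regular. Set $k=m$ if $\phi$ is constant on $B$, and $k=0$ otherwise.*

*(i) If $k<\infty$ and $\alpha_n=cn^{1/(4k+5)}$ for any $c>0$, then $\sup_{\theta\in B}\mathbb E\|\hat\theta(\theta)-\theta\|=O(n^{-\varrho_k})$. If $k=\infty$, this holds with any nonnegative integer in place of $k$.*

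*(ii) If $k<\infty$, then $\liminf_nn^{\varrho_k}R_n(\Pi,\alpha_n)>0$ for every pilot–free $\alpha_n$ that diverges in probability.*

All theorems are proved in appendix E.

The upper bounds for $k=0,1$ are moment versions of JPW's theorems 6 and 7. Part (ii) shows that a regular prior must be proportional to Jeffreys' on $B$ to improve on $n^{2/5}$. The proof also identifies the bias that remains. If $\Pi=\mu$ and $L_n$ is replaced with $Q$, then (1) equals
$$\theta+\alpha^{-4}V(\theta)^{-1}\kappa_1'(\theta)+O(\alpha^{-6}).\tag{8}$$

**3.3. Arbitrary Priors.** Theorem 1 does not exclude gains from priors that change with $n$, oscillate within the posterior window, or adapt to the noise. The next result does.

**Theorem 2.** *Let $m<\infty$ and fix $c>0$, $c\ne1$. For every sequence of pilot–free priors $\Pi_n$ and every pilot–free $\alpha_n$ that diverges in probability,*
$$\liminf_{n\to\infty}\;n^{\varrho_m}\big\{R_n(\Pi_n,\alpha_n)+R_n(\Pi_n,c\alpha_n)\big\}>0.$$
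*In particular, if $\kappa_1$ is not constant on $B$, then the two estimators cannot both have risk $o(n^{-4/9})$.*

By theorem 1, Jeffreys' prior attains this rate for every $c$. Theorem 2 places no restriction on how fast $\alpha_n$ diverges, so it covers all three regimes in JPW.

**3.4. Priors Tied to the Input Parameter.** Lemma A.2 constructs smooth functions $\phi_1=-\kappa_1,\phi_2,\dots$, whose values at $\vartheta$ depend only on $V$ and finitely many of its derivatives at $\vartheta$. For $k\ge1$, consider the prior with density
$$\sqrt{\det V(\vartheta)}\,\Big\{1+\sum_{j=1}^{k-1}\frac{\phi_j(\vartheta)}{\alpha_n^{2j}}\Big\},\qquad\vartheta\in B^+,\tag{9}$$
which is positive for large $n$. For $k=1$ it is $\mu$.

The *feasible version* of (9) replaces $Q$ with a kernel smooth of $L_n$, as specified in lemma C.2. It treats $B^+$ as known. It involves only derivatives of order two and higher, so it is pilot–free.

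**Theorem 3.** *(i) Let $k\ge1$ and $\alpha_n=n^{1/(4k+5)}$. For the prior (9), and for its feasible version with a kernel of sufficiently high order, $\sup_{\theta\in B}\mathbb E\|\hat\theta(\theta)-\theta\|=O(n^{-\varrho_k})$. (ii) Each bound of theorem 1(i) for $\mu$ also holds for the feasible version of $\mu$, with a kernel of sufficiently high order that does not depend on $c$.*

Rates arbitrarily close to $\sqrt n$ are therefore available without a pilot. By theorem 2, however, the gain is fragile. If $k>m$ and the prior (9) is used with $c\alpha_n$ in place of $\alpha_n$, the risk is again at least of order $n^{-\varrho_m}$, however close the constant $c\neq1$ is to one.

## 4. THE SCALAR CASE

For $d=1$ the possible rates can be listed. With $s=V^{-1/3}$, (7) becomes
$$\kappa_1=\frac{3VV''-4V'^2}{24V^3}=-\frac38s^2s''.\tag{10}$$

**Theorem 4.** *Let $d=1$. Exactly one of the following holds.*

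*(i) $s^2s''$ is not constant on $B$. Then $m=1$, and the rate in theorem 2 is $n^{4/9}$.*

*(ii) $s^2s''$ is constant on $B$, but $Q$ does not have one of the forms in (iii). Then $m=2$, and the rate in theorem 2 is $n^{6/13}$.*

*(iii) Up to an affine function, $Q$ equals on $B$ one of*
$$-c\theta^2,\qquad c\log|\theta-\theta^*|,\qquad-c/|\theta-\theta^*|,\tag{11}$$
*with $c>0$ and $\theta^*\notin B$. Then $m=\infty$. If the same formula holds on $B^+$, then the prior $\mu$ with $\alpha_n^2=C\log n$, $C$ large, has risk $O\{(\log n)^{1/4}/\sqrt n\}$.*

All three cases occur in the running example. If $u_i$ is standard normal then $\kappa_1=-\{3+(\theta-\theta_0)^2\}/(24V)$, which is not constant on any interval. So the barrier in the probit model is $n^{4/9}$. Case (ii) arises if the valuation density is proportional to $s^{-3}$, where $s''=s^{-2}$, $s(\theta_0)=1$, $s'(\theta_0)=0$, and $\theta_0\in B$. Case (iii) requires the density on $B$ to be constant or proportional to $|\theta-\theta^*|^{-2}$ or $|\theta-\theta^*|^{-3}$.

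We do not know whether finite values $m>2$ occur when $d>1$.

## REFERENCES CITED

BLÆSILD, P., AND J. L. JENSEN (1985): "Saddlepoint formulas for reproductive exponential models," *Scandinavian Journal of Statistics*, 12, 193–202.

CHERNOZHUKOV, V., AND H. HONG (2003): "An MCMC approach to classical estimation," *Journal of Econometrics*, 115, 293–346.

DANIELS, H. E. (1980): "Exact saddlepoint approximations," *Biometrika*, 67, 59–63.

DONALDSON, S. K. (2001): "Scalar curvature and projective embeddings, I," *Journal of Differential Geometry*, 59, 479–522.

FIRTH, D. (1993): "Bias reduction of maximum likelihood estimates," *Biometrika*, 80, 27–38.

GHOSH, M., AND R. LIU (2011): "Moment matching priors," *Sankhyā A*, 73, 185–201.

HARTIGAN, J. A. (1965): "The asymptotically unbiased prior distribution," *Annals of Mathematical Statistics*, 36, 1137–1152.

HOROWITZ, J. L. (1992): "A smoothed maximum score estimator for the binary response model," *Econometrica*, 60, 505–531.

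——— (1993): "Optimal rates of convergence of parameter estimators in the binary response model with weak distributional assumptions," *Econometric Theory*, 9, 1–18.

JEFFREYS, H. (1946): "An invariant form for the prior probability in estimation problems," *Proceedings of the Royal Society of London, Series A*, 186, 453–461.

JUN, S. J., J. PINKSE, AND Y. WAN (2009): "Cube–root–n and faster convergence, Laplace estimators, and uniform inference," Discussion paper, Pennsylvania State University.

——— (2015): "Classical Laplace estimation for $\sqrt[3]n$–consistent estimators: improved convergence rates and rate–adaptive inference," *Journal of Econometrics*, 187, 201–216.

KIM, J., AND D. POLLARD (1990): "Cube root asymptotics," *Annals of Statistics*, 18, 191–219.

LIU, N., Y. LIU, Y. SASAKI, AND Y. WAN (2026): "Root–$n$ asymptotically normal maximum score estimation," arXiv:2604.13399.

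MANSKI, C. (1975): "Maximum score estimation of the stochastic utility model of choice," *Journal of Econometrics*, 3, 205–228.

MERKL, F., AND L. MOHAMMADI (2007): "Optimal third root asymptotic bounds in the statistical estimation of thresholds," *Annals of Statistics*, 35; arXiv:0712.0894.

STEIN, E. M. (1970): *Singular integrals and differentiability properties of functions*. Princeton University Press.

VAN DER VAART, A., AND J. WELLNER (1996): *Weak convergence and empirical processes*. Springer.

YANO, S. (2026): "Invariant measures as estimators: second–order stochastic expansions and bias reduction," arXiv:2609.39355.

## APPENDIX A. PRELIMINARIES

**A.1. Notation.** Positive constants $c,C$ may change from line to line. They do not depend on $n$, $\beta$, $\theta$, or the sample, nor on the prior when the prior is arbitrary. We write $c_\beta$ for a number that may depend on $\beta$ but not on $\theta$. Let $P_\theta$ be the posterior in (1), and let $P^0_\theta$ and $A^0$ be $P_\theta$ and $A$ with $S_n$ set to zero.

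Assumption A and compactness give
$$c\|\vartheta-\theta\|^2\le D(\vartheta,\theta)\le C\|\vartheta-\theta\|^2,\qquad\vartheta\in\Theta,\ \theta\in B^+.\tag{12}$$
Since $h'=V$, the map $h$ is bi–Lipschitz on $B^+$, and $h(B^+)$ contains a neighborhood of $h(B)$.

If $P$ is a probability measure, $f$ is bounded, and $P^f\propto e^fP$, then two applications of Jensen's inequality give
$$\int f\,dP\le\log\int e^f\,dP\le\int f\,dP^f.\tag{13}$$
Hence the middle term equals $\int f\,d\bar P$ for some mixture $\bar P$ of $P$ and $P^f$.

**A.2. Expansions.**

**Lemma A.1.** *For every prior, $A'=V(\hat\theta-\theta)$ and $A''\succeq-CI$ on $B$.*

*Proof.* The first claim follows from $\partial_\theta D(\vartheta,\theta)=-V(\theta)(\vartheta-\theta)$. With $\Sigma$ the covariance matrix of $P_\theta$, a second differentiation gives $A''=\beta V\Sigma V-\int\partial^2_\theta D\,dP_\theta$. The first term is positive semidefinite and the second is bounded. □

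For smooth $\phi$ define
$$T_\beta\phi(\theta)=\Big(\frac\beta{2\pi}\Big)^{d/2}\int e^{-\beta D(\vartheta,\theta)}\phi(\vartheta)\mu(d\vartheta),\qquad T^*_\beta\phi(\vartheta)=\Big(\frac\beta{2\pi}\Big)^{d/2}\int e^{-\beta D(\vartheta,\eta)}\phi(\eta)\mu(d\eta).$$

**Lemma A.2.** *Let $k\geq1$.*

*(i) In $C^1(B)$, $T_\beta\phi=\phi+\sum_{j=1}^{k-1}\beta^{-j}\mathscr P_j\phi+O(\beta^{-k})$. The $\mathscr P_j$ are linear differential operators whose coefficients are smooth functions of $V$ and finitely many of its derivatives. Moreover $\kappa_j=\mathscr P_j1$, and (7) holds.*

*(ii) Let $\phi_0=1$ and $\phi_j=-\sum_{i=1}^j\mathscr P_i\phi_{j-i}$. Then $T_\beta\big(\sum_{j=0}^{k-1}\beta^{-j}\phi_j\big)=1+O(\beta^{-k})$ in $C^1(B)$.*

*The expansion in (i) and the construction in (ii) also hold for $T^*_\beta$, with other operators.*

*Proof.* By (12), the part of the integral away from $\vartheta=\theta$ is $O(e^{-c\beta})$, and so is its derivative. Near $\theta$, the Morse lemma with parameters provides coordinates $y$, smooth in $(\vartheta,\theta)$, in which $D=\|y\|^2/2$. The local part is then $\mathbb EH(\theta,Z/\alpha)$, where $Z\sim N(0,I)$, $H$ is smooth with compact support in $y$, and $H(\theta,0)=\phi(\theta)$. Expand $H$ and $\partial_\theta H$ in $y$ and note that the odd moments of $Z$ vanish. The coefficients depend only on the Taylor coefficients at $\theta$ of $\phi$, $\det V$, and $D(\cdot,\theta)$, and those of $D(\cdot,\theta)$ involve only $V$ and its derivatives.

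For (7), change coordinates linearly so that $V(\theta)=I$. Put
$$q_1=-Q_{iijj},\qquad q_2=Q_{iik}Q_{jjk},\qquad q_3=Q_{ijk}Q_{ijk},\qquad f=\sqrt{\det V}.$$
Substituting $\vartheta=\theta+Z/\alpha$ gives
$$\kappa_1=\tfrac12f_{ii}+\tfrac12f_iQ_{ijj}-\tfrac18q_1+\tfrac18q_2+\tfrac1{12}q_3.$$
Here $f_i=-Q_{ijj}/2$ and $f_{ii}=q_2/4+(q_1-q_3)/2$, so $\kappa_1=q_1/8-q_3/6$.

Part (ii) follows by collecting powers of $\beta$. The same arguments apply to $T^*_\beta$ because $D(\vartheta,\cdot)$ has Hessian $V(\vartheta)$ at its minimizer $\vartheta$. □

**Lemma A.3.** *Let $\Pi$ and $k$ be as in theorem 1. Let $\chi=\log\phi$ if $k=0$ and $\chi=\kappa_m$ if $k=m<\infty$. Then, in $C^1(B)$,*
$$A^0=c_\beta+\beta^{-k-1}\chi+O(\beta^{-k-2}).\tag{14}$$
*If $k=\infty$ then $(A^0)'=O(\beta^{-j})$ on $B$ for every $j$.*

*Proof.* By (12), $e^{\beta A^0}=(2\pi/\beta)^{d/2}\{T_\beta\phi+O(e^{-c\beta})\}$ in $C^1(B)$. If $\phi$ is constant on $B$ then $\mathscr P_j\phi=\phi\kappa_j$ there. Take logarithms in lemma A.2. □

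**A.3. The Noise.** Let $\|S_n\|_\infty=\sup_\Theta|S_n|$ and
$$\omega_r(\theta)=\sup_{\vartheta\in\Theta}\frac{|S_n(\vartheta)-S_n(\theta)|}{1+\|\vartheta-\theta\|/r}.$$

**Lemma A.4.** *Uniformly in $\theta\in B$:*

*(i) $\mathbb P[\|S_n\|_\infty>t]\le Ce^{-cnt^2}$ for all $t>0$.*

*(ii) $\mathbb E\omega_r(\theta)\le C\sqrt{r/n}$ for all $r>0$.*

*(iii) If $r\to0$ and $nr\to\infty$, then eventually $\mathbb P\big[|S_n(\theta+re)-S_n(\theta)|>c\sqrt{r/n}\big]\ge1/2$.*

*Proof.* For a VC–subgraph class with envelope $F$, the expected supremum of the absolute centered sample means is at most $C\sqrt{\mathbb EF^2/n}$, where $C$ depends only on the VC index (van der Vaart and Wellner, 1996, theorems 2.6.7 and 2.14.1). Together with the bounded differences inequality this gives (i).

By assumption B(ii), the same result bounds the expected supremum of $|S_n(\vartheta)-S_n(\theta)|$ over $\|\vartheta-\theta\|\le2^jr$ by $C\sqrt{2^jr/n}$. Summing over $j\geq0$ with weights $2^{1-j}$ gives (ii).

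In (iii) the summands are bounded and have variance at least $cr$, so the Berry–Esseen error is $O(1/\sqrt{nr})$. □

## APPENDIX B. LOWER BOUNDS

Let $B_0$ be a closed ball concentric with $B$, with radius smaller by $2\delta_0>0$. For $\theta\in B_0$ define
$$M(\theta)=\sup_{0<r\le2\delta_0}\ \operatorname*{avg}_{\|x\|\le r}\|A'(\theta+x)\|,\qquad\rho(\theta)=M(\theta)+1/\alpha,$$
where avg is the Lebesgue average. So $M$ measures the estimation error near $\theta$. Lemmas B.1–B.3 hold sample by sample.

**B.1. One Input Parameter.**

**Lemma B.1.** *For every prior and every $\theta\in B_0$, with $M=M(\theta)$ and $\rho=\rho(\theta)$:*

*(i) $\operatorname{avg}_{\|x\|\le r}|A(\theta+x)-A(\theta)|\le rM$ for $r\le2\delta_0$.*

*(ii) For each $\iota>0$ there is a constant $C_\iota$ such that, for $\|x\|\le\delta_0$,*
$$-M\|x\|-C\|x\|^2\le A(\theta+x)-A(\theta)\le C_\iota M\|x\|+\iota\|x\|^2.$$

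*(iii) There is a constant $\delta_1\in(0,\delta_0]$ such that $\int\|\vartheta-\zeta\|\,dP_\zeta\le C(\rho+\|\zeta-\theta\|)$ whenever $\rho\le\delta_1$ and $\|\zeta-\theta\|\le\delta_1$.*

*(iv) For each $\delta>0$ there are constants $c,\rho_0>0$ such that $P_\theta[\|\vartheta-\theta\|>\delta]\le2de^{-c\beta}$ whenever $\rho\le\rho_0$.*

*Proof.* For (i), average the bound $|A(\theta+x)-A(\theta)|\le r\int_0^1\|A'(\theta+tx)\|dt$ over $x$.

The lower bound in (ii) follows from lemma A.1 and $\|A'(\theta)\|\le M$. For the upper bound, let $0<t\le1$. By lemma A.1, $A(\theta+x)$ is at most $Ct^2\|x\|^2$ plus the average of $A$ over the ball of radius $t\|x\|$ around $\theta+x$. That ball lies within distance $2\|x\|$ of $\theta$, so (i) gives
$$A(\theta+x)-A(\theta)\le2(2/t)^dM\|x\|+Ct^2\|x\|^2.$$
Choose $t$ so that $Ct^2\le\iota$.

For $\zeta\in B$ and a small vector $\ell$, define $\zeta'$ by $h(\zeta')=h(\zeta)+\ell$, so that $\|\zeta'-\zeta\|\le C\|\ell\|$. By (3), $D(\vartheta,\zeta)-D(\vartheta,\zeta')=\ell^\top(\vartheta-\zeta)-D(\zeta,\zeta')$. Therefore
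$$\int e^{\beta\ell^\top(\vartheta-\zeta)}dP_\zeta=\exp\big[\beta\{A(\zeta')-A(\zeta)+D(\zeta,\zeta')\}\big].\tag{15}$$
Let $\ell$ be $\pm t$ times a coordinate vector, where $\rho+\|\zeta-\theta\|\le t\le2\delta_1$. If $\delta_1$ is small enough then $\|\zeta'-\theta\|\le\delta_0$, and (ii) and (12) bound (15) by $e^{C\beta t^2}$.

Take $t=\rho+\|\zeta-\theta\|$. Jensen's inequality bounds the mean absolute value of each coordinate of $\vartheta-\zeta$ by $Ct+(\log2)/(\beta t)$. Since $\beta t^2\ge1$, (iii) follows.

For (iv), take $\zeta=\theta$. Markov's inequality bounds the probability by $2d\exp\{\beta(Ct^2-t\delta/\sqrt d)\}$. Choose $t=\rho_0$ small. □

We say that a function $F$ has a *representation of order $k$ with coefficients $(a,\chi)$* if there are constants $\rho_0,C>0$ with the following property. For every $\theta\in B_0$ with $\rho(\theta)\le\rho_0$, there is a probability measure $\bar P$ on $\Theta$ such that $\int\|\vartheta-\theta\|d\bar P\le C\rho$ and
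$$\Big|F(\theta)-c_\beta-a\int S_n\,d\bar P-\alpha^{-2k-2}\chi(\theta)\Big|\le C\big(M\rho+\alpha^{-2k-3}\big).\tag{16}$$

**Lemma B.2 (two input parameters).** *Let $m<\infty$ and $0<\lambda<1$. Let $A_1,A_2$ be defined by (4) at $\beta$ and $\lambda\beta$, with the same arbitrary prior. Let $M$ be the sum of their $M$–functions and $\rho=M+1/\alpha$. Then $A_1-\lambda A_2$ has a representation of order $m$ with coefficients $\big(1-\lambda,\ (1-\lambda^{-m})\kappa_m\big)$.*

*Proof.* Write $P_{1,\theta},P_{2,\theta}$ for the two posteriors and $\gamma=(1-\lambda)\beta$. For $\|\eta-\theta\|\le2\delta$ define $\zeta=\zeta(\eta)$ by
$$h(\zeta)=\lambda h(\theta)+(1-\lambda)h(\eta).$$
The map $\eta\mapsto\zeta$ fixes $\theta$ and is bi–Lipschitz, uniformly in $\theta$. Fix $\delta$ so small that $\zeta$ is well defined, $\|\zeta-\theta\|\le\delta_1$, and $3\delta\le\delta_0$. By (3), the quantity
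$$J(\eta)=\lambda D(\vartheta,\theta)+(1-\lambda)D(\vartheta,\eta)-D(\vartheta,\zeta)$$
does not depend on $\vartheta$. Setting $\vartheta=\zeta$ shows that $c\|\zeta-\theta\|^2\le J\le C\|\zeta-\theta\|^2$.

*Step 1: a mixture identity.* By lemma A.2(ii), there is a function $\phi^*=1+O(1/\beta)$ with $T^*_\gamma\phi^*=1+O(\beta^{-m-1})$ on $B$. We take $\rho_0$ small, and hence $\beta$ large, so that $1/2\le\phi^*\le2$. Define
$$\nu(d\eta)=\Big(\frac\gamma{2\pi}\Big)^{d/2}\phi^*(\eta)I(\|\eta-\theta\|\le2\delta)\,\mu(d\eta),\qquad G(\vartheta)=\int e^{-\gamma D(\vartheta,\eta)}\nu(d\eta).$$
For $\|\vartheta-\theta\|\le\delta$, $G$ differs from $T^*_\gamma\phi^*$ by $O(e^{-c\beta})$. For $\|\vartheta-\theta\|\le3\delta$ we have $G\le T^*_\gamma\phi^*$, and elsewhere $G=O(e^{-c\beta})$. Thus
$$0<G\le C\ \text{ on }\Theta,\qquad G=1+O(\beta^{-m-1})\ \text{ for }\|\vartheta-\theta\|\le\delta.\tag{17}$$

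Let $W=\int e^{-\beta J}d\nu$, and note that $W\ge c$. Let $\mathbb E_*$ denote expectation when $\eta$ has law $e^{-\beta J}\nu/W$. Under this law $x=\zeta-\theta$ satisfies $\|x\|\le\delta_1$ and has density at most $C\alpha^de^{-c_1\beta\|x\|^2}$, for some constant $c_1>0$. Put $u=\beta\{A_1(\theta+x)-A_1(\theta)\}$.

Integrate $e^{\beta S_n(\vartheta)-\lambda\beta D(\vartheta,\theta)}G(\vartheta)$ with respect to $\Pi$. By Fubini's theorem and the definition of $J$,
$$e^{\lambda\beta A_2(\theta)}\int e^{\gamma S_n}G\,dP_{2,\theta}=\int e^{\beta A_1(\zeta)-\beta J}d\nu=W\,e^{\beta A_1(\theta)}\,\mathbb E_*e^u.\tag{18}$$
We evaluate the factors of (18) in turn.

*Step 2: the factor $\mathbb E_*e^u$.* Lemma B.1(ii) with $\iota=c_1/4$ gives
$$u\le C\beta M^2+c_1\beta\|x\|^2/2.\tag{19}$$
Write a Gaussian density as a mixture of uniform densities on centered balls and apply lemma B.1(i). This yields
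$$\int_{\|x\|\le\delta_1}|u|\,\alpha^de^{-c_1\beta\|x\|^2/2}dx\le C\alpha M.\tag{20}$$
By Jensen's inequality and (20), $\log\mathbb E_*e^u\ge-C\alpha M$. If $\alpha M\le1$, then $e^u-1\le|u|e^{\max(u,0)}$, (19), and (20) give $\mathbb E_*e^u\le1+C\alpha M$. If $\alpha M>1$, then (19) gives $\log\mathbb E_*e^u\le C\beta M^2$. In both cases
$$\beta^{-1}|\log\mathbb E_*e^u|\le CM\rho.\tag{21}$$

Let $\tilde{\mathbb E}$ denote expectation after the law of $\eta$ is reweighted by $e^u$. By (19) and (21), $\tilde{\mathbb E}e^{c_1\beta\|x\|^2/4}\le Ce^{C\beta\rho^2}$. Since $\beta\rho^2\geq1$, Jensen's inequality gives $\tilde{\mathbb E}\|x\|\le C\rho$.

*Step 3: the noise factor.* By (17) and lemma B.1(iv), $\int G\,dP_{2,\theta}=1+O(\beta^{-m-1})$. Define probability measures $P'\propto GP_{2,\theta}$ and $P''\propto e^{\gamma S_n}P'$.

Lemma B.1(iii) and (17) give $\int\|\vartheta-\theta\|dP'\le C\rho$. The calculation behind (18), restricted to an arbitrary Borel set of $\vartheta$'s, shows that $P''=\tilde{\mathbb E}P_{1,\zeta}$. Hence lemma B.1(iii) and step 2 give
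$$\int\|\vartheta-\theta\|\,dP''\le C\tilde{\mathbb E}(\rho+\|x\|)\le C\rho.$$
By (13) there is a mixture $\bar P$ of $P'$ and $P''$ for which
$$\beta^{-1}\log\int e^{\gamma S_n}G\,dP_{2,\theta}=(1-\lambda)\int S_n\,d\bar P+O(\beta^{-m-2}).\tag{22}$$

*Step 4: the factor $W$.* This factor involves neither the prior nor the noise. We can therefore compute it from (18) with $\Pi=\mu$ and $S_n=0$. In view of (12) and (17), that identity reads
$$\lambda^{-d/2}K_{\lambda\beta}(\theta)+O(\beta^{-m-1})=W\,\mathbb E_*K_\beta(\theta+x).$$
Because $\kappa_1,\dots,\kappa_{m-1}$ are constant on $B$, we have $K_\beta'=O(\beta^{-m})$ and $\log K_\beta=c_\beta+\beta^{-m}\kappa_m+O(\beta^{-m-1})$ there. Since $\mathbb E_*\|x\|\le C/\alpha$, it follows that
$$\log W=c_\beta+(\lambda^{-m}-1)\beta^{-m}\kappa_m(\theta)+O(\alpha^{-2m-1}).\tag{23}$$

Take logarithms in (18), divide by $\beta$, and substitute (21)–(23). □

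**Lemma B.3.** *Let $\Pi$ be regular, with $k<\infty$ and $\chi$ as in lemma A.3. Then $A$ has a representation of order $k$ with coefficients $(1,\chi)$.*

*Proof.* By (13), $A(\theta)-A^0(\theta)=\int S_nd\bar P$ for a mixture $\bar P$ of $P^0_\theta$ and $P_\theta$. The mean of $\|\vartheta-\theta\|$ is at most $C/\alpha$ under $P^0_\theta$ by (12), and at most $C\rho$ under $P_\theta$ by lemma B.1(iii). Apply (14). □

**B.2. From a Representation to a Risk Bound.**

**Lemma B.4.** *Let the priors and $\alpha_n$ be pilot–free, with $\alpha_n\to\infty$ in probability. Let $F=A$ and $R=R_n(\Pi_n,\alpha_n)$, or let $F=A_1-\lambda A_2$ and $R=R_n(\Pi_n,\alpha_n)+R_n(\Pi_n,\sqrt\lambda\alpha_n)$. Suppose that $F$ has a representation of order $k$, with $a\ne0$ and with $\chi$ smooth and not constant on $B_0$. Then $\liminf_nn^{\varrho_k}R>0$.*

*Proof.* Let $r=n^{-1/(4k+5)}$ and $\epsilon=r^{2k+2}=n^{-\varrho_k}$, so that
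$$\sqrt{r/n}=r\epsilon,\qquad n^{-1/2}=o(\epsilon).$$
Suppose that $R=o(\epsilon)$ along a subsequence, and work along it.

Choose a small closed ball $\mathscr U$ and a vector $v_0$ such that $\mathscr U$ and $\mathscr U+v_0$ lie in the interior of $B_0$ and $|\chi(\theta+v_0)-\chi(\theta)|\ge c$ on $\mathscr U$. Let $U$ be uniform on $\mathscr U$ and independent of everything else. Let $v$ be either $v_0$ or $re$.

By lemma A.1, $\mathbb E\int_B\|F'\|\le CR$. Integrating along the segment from $U$ to $U+v$ gives
$$\mathbb E|F(U+v)-F(U)|\le C\|v\|R.$$
The Hardy–Littlewood inequality (Stein, 1970, chapter I, theorem 1) states that the set on which the maximal function of an integrable $f$ exceeds $t$ has measure at most $C\int|f|/t$. Applying it for each sample gives $\mathbb P[M(U)>t]\le CR/t$, and likewise at $U+v$. So $M=o_p(\epsilon)$ and $\rho=o_p(1)$ at both points.

With probability approaching one, (16) therefore holds at both points. Write $\bar S(\theta)$ for $\int S_nd\bar P$ and $\bar\rho$ for the larger of the two values of $\rho$. Subtracting gives
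$$a\{\bar S(U+v)-\bar S(U)\}+\alpha_n^{-2k-2}\{\chi(U+v)-\chi(U)\}=o_p(\epsilon)(\|v\|+\bar\rho)+O(\alpha_n^{-2k-3}).\tag{24}$$

First take $v=v_0$. Since $|\bar S|\le\|S_n\|_\infty=o_p(\epsilon)$, (24) gives $\alpha_n^{-2k-2}(c-C/\alpha_n)\le o_p(\epsilon)$. Hence $1/\alpha_n=o_p(r)$.

Now take $v=re$. By the previous paragraph $\bar\rho=o_p(r)$. The $\chi$–term and the right hand side of (24) are then $o_p(r\epsilon)$, so
$$\bar S(U+re)-\bar S(U)=o_p\big(\sqrt{r/n}\big).$$
For each fixed $t>0$ and $\theta\in\{U,U+re\}$,
$$|\bar S(\theta)-S_n(\theta)|\le\omega_{tr}(\theta)\{1+C\bar\rho/(tr)\}=\omega_{tr}(\theta)\{1+o_p(1)\}.$$
Lemma A.4(ii) gives $\mathbb E\omega_{tr}(\theta)\le C\sqrt t\sqrt{r/n}$. Since $t$ is arbitrary,
$$S_n(U+re)-S_n(U)=o_p\big(\sqrt{r/n}\big).$$
This contradicts lemma A.4(iii). □

## APPENDIX C. UPPER BOUNDS

**Lemma C.1.** *Let the prior be nonrandom, with density at most $C$ on $\Theta$ and at least $c$ on $B^+$. If $\alpha$ is nonrandom and $1\le\alpha\le Cn^{1/5}$, then for all $\theta\in B$,*
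$$\mathbb E\|\hat\theta(\theta)-\theta\|\le C\big\{\|(A^0)'(\theta)\|+\sqrt{\alpha/n}\big\}.$$

*Proof.* The mean $\bar\theta$ of $P^0_\theta$ satisfies $\bar\theta-\theta=V^{-1}(A^0)'$. By (12), the density of $P^0_\theta$ is at most $C\alpha^de^{-c\beta\|\vartheta-\theta\|^2}$. With $\tilde S=S_n-S_n(\theta)$,
$$\hat\theta-\bar\theta=\int(\vartheta-\bar\theta)\big(e^{\beta\tilde S}-1\big)dP^0_\theta\Big/\int e^{\beta\tilde S}dP^0_\theta.$$
On the event $\beta\|S_n\|_\infty\le1$, the norm of this expression is at most
$$C\beta\,\omega_{1/\alpha}(\theta)\int\|\vartheta-\bar\theta\|(1+\alpha\|\vartheta-\theta\|)\,dP^0_\theta\le C\alpha\,\omega_{1/\alpha}(\theta).$$
By lemma A.4(ii) this has mean at most $C\sqrt{\alpha/n}$. The complementary event has probability at most $C\exp(-cn^{1/5})$ by lemma A.4(i), and $\Theta$ is bounded. □

Let $\hat Q$ be the convolution of $L_n$ with a smooth, compactly supported kernel of order $p$, at bandwidth $n^{-1/(2p)}$. For large $n$ it is defined near $B^+$. The feasible version of (9) uses $-\hat Q''$ in place of $V$. If that matrix is not positive definite on $B^+$, or the resulting density is not positive, we use the flat prior on $B^+$.

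**Lemma C.2.** *Fix $k\ge1$ and $\iota\in(0,1/2)$. If $p$ is large enough, then replacing (9) with its feasible version changes $\hat\theta(\theta)$ by $O(n^{-1/2+\iota})$ in mean, uniformly in $\theta\in B$ and in all large $\alpha_n$.*

*Proof.* The density (9) involves derivatives of $Q$ up to some order $l$. On $B^+$, the corresponding derivatives of $\hat Q-Q$ are at most $C(n^{-1/2}+n^{l/(2p)}\|S_n\|_\infty)$. Take $p>l/(2\iota)$.

On the event $\|S_n\|_\infty\le n^{-1/2}\log n$, the ratio of the two prior densities is $1+O(n^{-1/2+\iota})$, uniformly on $B^+$. The same is then true of the ratio of the two posterior densities. The complementary event has probability at most $C\exp(-c\log^2n)$. The claim follows because $\Theta$ is bounded. □

## APPENDIX D. RESULTS SPECIFIC TO THE SCALAR CASE

Let $d=1$. Define a coordinate $\sigma$ by $d\sigma=\sqrt V\,d\vartheta$, let dots denote derivatives in $\sigma$, and put $b=\dot V/(2V)$. In the original coordinate, $b=-(V^{-1/2})'$.

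**Lemma D.1.** *We have*
$$\kappa_1=\frac{3\dot b+b^2}{12},\qquad\kappa_2-\frac{\kappa_1^2}2=\frac{\dddot b+3b\ddot b+2\dot b^2+2b^2\dot b}{12}.$$
*If $\kappa_1$ is constant on $B$ then $\kappa_2-\kappa_1^2/2=4\kappa_1\dot b/9$ there.*

*Proof.* Fix $\theta$ and put $\sigma=0$ there. As a function of $\sigma$, $D(\cdot,\theta)$ satisfies $\dot D=\{h(\vartheta)-h(\theta)\}/\sqrt{V(\vartheta)}$, and hence $\ddot D+b\dot D=1$. Its Taylor series is therefore $\sigma^2/2+\sum_{j\ge3}D_j\sigma^j$, with
$$D_3=-\frac b6,\qquad D_4=\frac{b^2-2\dot b}{24},\qquad D_5=-\frac{3\ddot b-5b\dot b+b^3}{120},$$
$$D_6=-\frac{4\dddot b-9b\ddot b-8\dot b^2+9b^2\dot b-b^4}{720}.$$
Since $\mu(d\vartheta)=d\sigma$, substituting $\sigma=Z/\alpha$ in (6) and using the moments of the normal distribution gives
$$\kappa_1=-3D_4+\tfrac{15}2D_3^2,$$
$$\kappa_2=-15D_6+105\big(D_3D_5+\tfrac12D_4^2\big)-\tfrac{945}2D_3^2D_4+\tfrac{3465}8D_3^4.$$
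These reduce to the stated formulas.

If $\kappa_1$ is constant then $\ddot b=-2b\dot b/3$ and $\dddot b=-2\dot b^2/3+4b^2\dot b/9$. The second numerator in the lemma becomes $4\dot b(3\dot b+b^2)/9$. □

**Lemma D.2.** *If $Q$ has one of the forms (11) on $B$, up to an affine function, then $m=\infty$. If it has that form on $B^+$, then $K_\beta'=O(e^{-c\beta})$ on $B$.*

*Proof.* Consider the integral in (6) for the function in (11), taken over the whole line in the first case and over the half–line containing $B$ in the others. After a translation and a reflection, the half–line is $(0,\infty)$. We claim that this integral does not depend on $\theta$.

In the first case the integrand is a normal density. In the second, with $x=\vartheta/\theta$, we have $D=c(x-1-\log x)$ and $\sqrt V\,d\vartheta=\sqrt c\,dx/x$. In the third, $D=c(\vartheta-\theta)^2/(\vartheta\theta^2)$ and $V=2c/\vartheta^3$, so the integrand is the inverse Gaussian density with mean $\theta$ and shape $2c\beta$. This proves the claim.

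The part of the integral outside any fixed neighborhood of $B$ is exponentially small in $\beta$, and so is its derivative in $\theta\in B$. This gives the second statement. The first follows because $\kappa_j(\theta)$ depends only on $V$ and its derivatives at $\theta$. □

## APPENDIX E. PROOFS OF THEOREMS

*Proof of Theorem 1.* By lemmas A.3 and C.1, the mean error is $O(\alpha_n^{-2k-2}+\sqrt{\alpha_n/n})$, uniformly on $B$. If $k=\infty$ the same holds with any finite $k$. This proves (i). For (ii), choose $B_0$ so large that $\chi$ is not constant on it, and apply lemmas B.3 and B.4. Finally, (8) follows from lemma A.1 and $(A^0)'=\beta^{-1}K_\beta'/K_\beta$. □

*Proof of Theorem 2.* Exchanging the two input parameters if necessary, let $c<1$, and put $\lambda=c^2$. Choose $B_0$ so large that $\kappa_m$ is not constant on it. Apply lemmas B.2 and B.4. □

*Proof of Theorem 3.* For the prior (9), lemma A.2(ii) gives $(A^0)'=O(\beta^{-k-1})$ on $B$. By lemma C.1 the mean error is $O(\alpha_n^{-2k-2}+\sqrt{\alpha_n/n})=O(n^{-\varrho_k})$. The statements about feasible priors in both parts follow from lemma C.2 with $\iota<1/2-\varrho_k$. □

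*Proof of Theorem 4.* Case (i) follows from (10).

Suppose that $\kappa_1$ and $\kappa_2$ are both constant on $B$. If $\kappa_1=0$ then $V^{-1/3}$ is affine by (10). If $\kappa_1\ne0$ then $\dot b$ is constant by lemma D.1. Then $b^2=12\kappa_1-3\dot b$ is constant, so $b$ is constant and $V^{-1/2}$ is affine. In either case $V$ is constant or proportional to $|\theta-\theta^*|^{-2}$ or $|\theta-\theta^*|^{-3}$. Integrating twice gives (11). Hence $m=2$ in case (ii).

In case (iii), $m=\infty$ by lemma D.2, which also shows that (i) and (iii) are mutually exclusive. If the formula holds on $B^+$, then lemmas C.1 and D.2 bound the mean error by a constant times $e^{-c\alpha_n^2}+\sqrt{\alpha_n/n}$. Take $\alpha_n^2=C\log n$ with $C\ge1/(2c)$. □
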